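# The best possible accuracy of Edgeworth expansions for a lattice sample sum when a fixed number of units is left out

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $N-r$ is drawn without replacement from $N$ independent random variables, each taking values in its own translate of the integers. Let $r\ge1$ be fixed and let the moments of order $r+2$ be uniformly bounded. It is shown that no function smooth on the scale $\sqrt N$ approximates the distribution function of the sample sum with an error of smaller order than $N^{-(r+2)/2}$. Under uniform exponential moment and non-degeneracy conditions, the Edgeworth expansion attains this order, with no logarithmic factor, after suitable shifts of the units. The main tool is that the least discrepancy modulo one of the $\binom Nr$ sums of $r$ out of $N$ real numbers has exact order $N^{(r-1)/2}$.

## 1. Introduction

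Let $Y_1,\dots,Y_N$ be independent random variables (r.v.s). Select $n$ of them at random without replacement, independently of their values, and let $S_{nN}$ be their sum. Write $F$ for its distribution function and $r=N-n$ for the number of units left out. We ask how well $F$ can be approximated by an Edgeworth expansion when $r$ is small.

For non-random populations, expansions go back to Robinson (1978) and Bickel and van Zwet (1978). For random populations, Berry–Esseen bounds were given by von Bahr (1972) and Zhao et al (2004), and expansions by Mirakhmedov (1983) and Hu et al (2007). Mohamed and Mirakhmedov (2013), referred to below as MM, proved expansions with up to three terms that allow small $r$, and remarked that any number of terms can be treated. Their remainder contains a smoothing term $\chi_N$. It is this term that we study.

Call the population *lattice* if $Y_m\in a_m+\mathbb Z$ a.s. for some real $a_1,\dots,a_N$. An example is a population of counts, each corrected by a real constant. If $r=0$ and the variances are bounded, $F$ has a jump of order at least $N^{-1/2}$; see Esseen (1945). If $r\ge1$, the lattice that carries the sum depends on which units are left out, and this smooths $F$. The bounds of MM detect the effect only when $r$ is at least of order $\log N$ (Remark 3.1). In the other direction, counting atoms gives a lower bound of order $N^{-r-1/2}$.

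We close this gap, under the moment and non-degeneracy conditions of Sec 3. First, for fixed $r\ge1$ the error is at least of order $N^{-(r+2)/2}$, however many terms are used. Second, this order is attained by shifting the units. Third, for $j\ge2$ and $n\ge N/2$, a $j$-term expansion with remainder $O(N^{-j/2})$ is attainable exactly when $r\ge\max(1,j-2)$.

Dolgopyat and Hafouta (2020) relate expansions for integer-valued summands to equidistribution of the sum in residue classes. Klartag and Sodin (2010) and Decrouez and Hall (2013) obtain smoothing from incommensurable spans. Here all spans are equal, and the obstruction is of the kind found by Erdős and Fuchs (1956). In the form given by Montgomery and Vaughan (1990), their theorem says that the number of pairwise sums up to $x$ of a set of natural numbers cannot be $cx+o(x^{1/4})$ with $c>0$. Ruzsa (1997) achieved the error $O(x^{1/4}\log x)$, and Yang and Zhao (2026) achieved $O(x^{1/4}\sqrt{\log x})$. For more summands, Yan (2026) and Guo and Yan (2026) give matching bounds of order $x^{(1-1/r)^2}$. We need a result modulo one, for distinct summands, and for $r\ge3$ its exponent is different (Theorem 3.3).

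Sec 2 gives a formula for $F$, Sec 3 states the results, and Sec 4 contains the proofs. Throughout, $e(x)=e^{2\pi ix}$, $\mathbb T=\mathbb R/\mathbb Z$, $\hat\nu(k)=\int e(-kx)\,d\nu$, and $\|\cdot\|_q$ is the norm of $L^q(\mathbb T)$. The $l$-th elementary symmetric polynomial is $\mathbf e_l$, and $I\{\cdot\}$ is an indicator. Positive constants $c,C$ may change at each occurrence. They depend only on the fixed parameters of the statement at hand, and $N$ is always large in terms of these.

## 2. A formula for the distribution function of $S_{nN}$

Let $b^2=\operatorname{Var}S_{nN}$, and let $\gamma_v$ be the cumulants of $(S_{nN}-ES_{nN})/b$. Expand
$$\exp\Big\{\sum_{v\ge3}\gamma_v\frac{(it)^v}{v!}z^{v-2}\Big\}=\sum_{v\ge0}P_v(it)z^v\tag{2.1}$$
and put $W_j(t)=e^{-t^2/2}\sum_{v<j}P_v(it)$. The $j$-term Edgeworth expansion and its error are
$$\mathbb W_j(u)=\frac12-\frac1{2\pi}\int_{\mathbb R}\operatorname{Im}\big[e^{-itu}W_j(t)\big]\frac{dt}t,\qquad \Delta_{jN}=\sup_u|F(ES_{nN}+bu)-\mathbb W_j(u)|.$$
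As in MM, the normal law counts as the first term.

Let the population be lattice, and let $R$ be the random set of the $r$ omitted labels. Put
$$a_R=\sum_{m\in R}a_m,\quad a=\sum_{m=1}^Na_m,\quad \varphi_m(t)=Ee^{itY_m},\quad \varphi_R^*=\prod_{m\notin R}\varphi_m,\quad \psi(x)=\tfrac12-\{x\}.$$
The characteristic function of $S_{nN}$ is $\varphi=E_R\varphi_R^*$. Given $R$, the sum lies in $a-a_R+\mathbb Z$. Hence $y=x+\psi(x-a+a_R)-S_{nN}$ lies in $\frac12+\mathbb Z$, and $y>0$ exactly when $S_{nN}\le x$. For such $y$ we have $\int_{-\pi}^\pi\frac{\sin ty}{2\sin(t/2)}dt=\pi\operatorname{sgn}y$. Therefore
$$F(x)=\frac12-\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Im}\Big[e^{-itx}E_R\,\varphi_R^*(t)h_t(x-a+a_R)\Big]\frac{dt}t,\qquad h_t=\frac{t/2}{\sin(t/2)}e^{-it\psi}.\tag{2.2}$$

The periodic function $h_t-1$ has mean zero and variation at most $C|t|$. It is right-continuous and equals $\psi*dh_t$ away from its jump. So for any complex numbers $c_R$,
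$$\sup_y\Big|\sum_Rc_R\big(h_t(y+a_R)-1\big)\Big|\le C|t|\,\sup_x\Big|\sum_Rc_R\psi(x-a_R)\Big|.\tag{2.3}$$
This leads to the discrepancy functions
$$D_l(x;\lambda)=\sum_{|R|=l}\psi(x-a_R)\prod_{m\in R}\lambda_m,\qquad D_l(x)=D_l(x;1,\dots,1).$$
The usual unnormalized discrepancy over arcs of the sums $a_R$, $|R|=l$, lies between $\|D_l\|_\infty$ and $2\|D_l\|_\infty$. Also $\hat D_l(0)=0$ and
$$\hat D_l(k)=\frac{\mathbf e_l\big(e(-ka_1),\dots,e(-ka_N)\big)}{2\pi ik},\qquad k\ne0.\tag{2.4}$$

Write $D_l^J$ for the same sum restricted to sets $R$ disjoint from $J$. For $m\notin J$,
$$D_l^{J\cup\{m\}}(x;\lambda)=D_l^J(x;\lambda)-\lambda_mD_{l-1}^{J\cup\{m\}}(x-a_m;\lambda).$$
By induction, for bounded weights and $l,|J|\le r$,
$$\|D_l^J(\cdot\,;\lambda)\|_\infty\le C\max_{0\le v\le l}\|D_v(\cdot\,;\lambda)\|_\infty.\tag{2.5}$$

## 3. Main results

**Theorem 3.1.** *Fix $r\ge1$ and $A\ge1$. Let $n=N-r$, and let the population be lattice with $E|Y_m|^{r+2}\le A$ for all $m$. Let $G$ be any function on $\mathbb R$ with*
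$$\sup_x|G^{(v)}(x)|\le AN^{-v/2},\qquad1\le v\le r+3.\tag{3.1}$$
*Then, for $N\ge N_0(r,A)$,*
$$\sup_x|F(x)-G(x)|\ge c(r,A)\,N^{-(r+2)/2}.$$

For the converse, let $X_1,\dots,X_N$ be independent integer-valued r.v.s, whose laws may depend on $N$, such that
$$Ee^{|X_m-EX_m|/A}\le A,\qquad |Ee^{itX_m}|\le e^{-t^2/A}\quad(|t|\le\pi).\tag{3.2}$$
Fair coin tosses are an example. Consider the lattice populations
$$Y_m=X_m-EX_m+\mu_m,\qquad|\mu_m|\le1,\tag{3.3}$$
and let $\Delta^*_{jN}$ be the infimum of $\Delta_{jN}$ over the non-random shifts $\mu_1,\dots,\mu_N$.

**Theorem 3.2.** *Fix $r,j\ge1$ and $A$. Let $n=N-r$ and assume (3.2). Then, for large $N$,*
$$cN^{-(r+2)/2}\le\Delta^*_{jN}\le C\big(N^{-j/2}+N^{-(r+2)/2}\big).$$
*In particular, $\Delta^*_{jN}\asymp N^{-(r+2)/2}$ for every $j\ge r+2$.*

**Corollary 3.1.** *Fix $j\ge2$ and $A$, assume (3.2), and let $N/2\le n=n(N)\le N$. Then $\Delta^*_{jN}=O(N^{-j/2})$ if and only if $N-n\ge\max(1,j-2)$ for all large $N$.*

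These results rest on the following one.

**Theorem 3.3.** *Fix $r\ge1$. For large $N$, any real $a_1,\dots,a_N$ satisfy $\|D_r\|_2\ge cN^{(r-1)/2}$. Conversely, there are $a_1,\dots,a_N$ with*
$$\|D_r\|_\infty\le CN^{(r-1)/2}.\tag{3.4}$$
*If $r\ge2$, they can be chosen so that also*
$$\max_{0\le l<r}\|D_l\|_\infty\le CN^{(r-1)/2-1/(6r)}.\tag{3.5}$$

**Remark 3.1.** MM estimate $\chi_N$ by $\min(\chi_{1N},\chi_{2N})$; see their (3.5). For a lattice population, the exponential factor in $\chi_{1N}$ equals 1 once the range of $t$ contains a non-zero multiple of $2\pi$. The factor in $\chi_{2N}$ is never below $e^{-2r}$. So under (3.2) and (3.3) these estimates give an error $o(N^{-1/2})$ only if $r\ge c\log N$. By Corollary 3.1, a bounded $r$ suffices for suitable shifts.

**Remark 3.2.** Condition (3.1) holds for every Edgeworth expansion of fixed length with bounded coefficients and variance parameter of order $N$. Thus the lower bound does not depend on our use of exact cumulants in (2.1). It also limits the longer expansions mentioned in Remark 3.3 of MM. For the populations of Theorem 3.2 and $j\ge r+3$, the term $\chi_N$ cannot be replaced by anything that is $o(N^{-(r+2)/2})$.

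## 4. Lemmas and Proofs

**Lemma 4.1.** *For all $a_1,\dots,a_N$ one has $\|D_r\|_2\ge cN^{(r-1)/2}$.*

**Proof.** This is an Erdős–Fuchs argument. Distinct summands are handled through power sums and Hölder's inequality, as in Cao-Labora et al (2019).

Put $P(k)=\sum_me(-ka_m)$. The Fejér kernel $\mathcal F_L(x)=\sum_{|k|<L}(1-|k|/L)e(kx)$ is non-negative, so
$$\sum_{|k|<2N}\Big(1-\frac{|k|}{2N}\Big)|P(k)|^2=\sum_{m,m'}\mathcal F_{2N}(a_m-a_{m'})\ge2N^2.$$
Hence $\sum_{k=1}^{2N}|P(k)|^2\ge N^2/2$.

Let $\pi_k=c_N\max(k,2N)^{-2}$, $k\ge1$, be probability weights; then $N\le c_N\le2N$. It follows that $X:=\|P\|_{L^{2r}(\pi)}\ge\sqrt{N/8}$. Since $\pi_k\le v^2\pi_{vk}$, we have $\|P(v\,\cdot)\|_{L^{2r}(\pi)}\le v^{1/r}X$.

By Newton's identities, $r!\,\mathbf e_r-P(k)^r$ is a fixed linear combination of products of at most $r-1$ factors $P(vk)$, $v\le r$. Hölder's inequality gives $r!\|\mathbf e_r\|_{L^2(\pi)}\ge X^r-CX^{r-1}\ge cN^{r/2}$. Now use $\pi_k\le2N/k^2$, (2.4) and Parseval's identity. □

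The next three lemmas give the construction. Points are added in blocks of decreasing size, one random point in each cell of a partition, as in Ruzsa (1997). After each block, the high peaks of the discrepancy are cut off and left for the next block to cancel. Truncating and then correcting is an idea of de Leeuw, Kahane and Katznelson (1977). To cancel the peaks, we put $r$-th roots of their Fourier coefficients into the density of the next block. The roots are chosen so that the cross terms are small in $L^p$.

Until the end of Lemma 4.4, fix $r\ge2$ and $p=24r(4r+1)$. The letter $K$ runs over $1,2,4,\dots$, and *band $K$* is the set of integers in $[K,2K)$. For a sequence $u$ put
$$|u|_{q,K}=\Big(\frac1K\sum_{K\le k<2K}|u(k)|^q\Big)^{1/q},\qquad T_Ku(x)=\sqrt K\sum_{K\le k<2K}\frac{u(k)}ke(kx).$$
Thus $\|T_Ku\|_2\le|u|_{2,K}$. For $g$ with spectrum in band $K$ we use the Bernstein and Nikolskii inequalities
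$$cK\|g\|_q\le\|g'\|_q\le CK\|g\|_q\ \ (1\le q\le\infty),\qquad\|g\|_p\le K^{1/2-1/p}\|g\|_2,\qquad\|g\|_\infty\le CK^{1/p}\|g\|_p.$$

**Lemma 4.2.** *Let $\alpha_k\in\mathbb C$ and $d_k\in\mathbb C^r$ be given on band $K$. There are signs $\epsilon_k=\pm1$ such that*
$$\Big\|\sum\epsilon_k\alpha_ke(k\,\cdot)\Big\|_\infty\le C\sqrt K\,|\alpha|_{4,K},\qquad\Big\|\sum\epsilon_kd_ke(k\,\cdot)\Big\|_p\le C\Big(\sum|d_k|^2\Big)^{1/2}.$$

**Proof.** We use the partial colouring method of Spencer (1985), in the form of Gluskin (1989) and Giannopoulos (1997). First take $m$ indices with $|\alpha_k|,|d_k|\le1$. Let $\mathcal K$ be the symmetric convex set of $x\in\mathbb R^m$ with
$$\Big\|\sum x_k\alpha_ke(k\,\cdot)\Big\|_\infty\le C\sqrt{m\log(eK/m)},\qquad\Big\|\sum x_kd_ke(k\,\cdot)\Big\|_p\le C\sqrt m.\tag{4.1}$$
Let $\gamma$ be standard Gaussian measure. For large $C$, the second condition has measure at least $e^{-1/20}$ by Markov's inequality. By Bernstein's inequality, the first is implied by $O(K)$ symmetric slab conditions whose measures have product at least $e^{-m/20}$. Šidák's (1967) lemma states that $\gamma(U\cap V)\ge\gamma(U)\gamma(V)$ for a symmetric convex set $U$ and a symmetric slab $V$. Hence $\gamma(\mathcal K)\ge e^{-m/10}$.

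By symmetry, $\gamma(\mathcal K+y)\ge e^{-|y|^2/2}\gamma(\mathcal K)$. So some point lies in at least $2^me^{-0.105m}$ of the translates with $y\in\{\pm1/10\}^m$. A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points, so two of these $y$ differ in more than $m/4$ places. Five times their difference is a vector of $\{0,\pm1\}^m\cap10\mathcal K$ with more than $m/4$ non-zero entries. Repeat on the remaining indices and add the bounds. This gives a full sign vector satisfying (4.1) with a larger $C$.

In general, normalize so that $\sum|\alpha_k|^4\le1$ and $\sum|d_k|^2\le1$. For $v\ge0$, let class $v$ consist of the $m_v$ indices with $2^{-v}<|\alpha_k|^4+|d_k|^2\le2^{1-v}$. Then $\sum m_v2^{-v}\le2$ and $m_v\le\min(K,2^{v+1})$. Apply (4.1) in each class, and multiply each class by an independent random sign. The first norm is always at most
$$C\sum_v2^{-v/4}\sqrt{m_v\log(eK/m_v)}\le CK^{1/4}.$$
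By the inequalities of Khintchine and Minkowski, the mean of the second is at most $C(\sum m_v2^{-v})^{1/2}\le C$. □

**Lemma 4.3.** *Let $M\ge8r$. Let $f$ be a real trigonometric polynomial with mean zero, $\|f\|_\infty\le1/2$ and $\sup_x|\int_0^xf|\le1/M$. There are random points $x_1,\dots,x_M$, non-random signed measures $q_v$ and random signed measures $Z_d$ such that, for $k\ge1$ and modulo $\tau^{r+1}$,*
$$\prod_{i=1}^M\big(1+\tau e(-kx_i)\big)=\exp\Big\{\tau M\hat f(k)+\sum_{v=2}^r\tau^v\hat q_v(k)\Big\}\Big(1+\sum_{d=1}^r\tau^d\hat Z_d(k)\Big).\tag{4.2}$$
*For non-random $g$ with spectrum in band $K$, and $H=\min(K,M)$, they satisfy*
$$\|q_v*g\|_\infty\le CH\|g\|_2,\tag{4.3}$$
$$\big(E\|Z_d*g\|_p^p\big)^{1/p}\le CH^{d/2}\|g\|_2+C\,I\{K>M\}M^{d/p}\|g\|_p.\tag{4.4}$$

**Proof.** Define $t_i$ by $\int_0^{t_i}(1+f)=i/M$, so that $|t_i-i/M|\le1/M$. Take the $x_i$ independent, with $x_i$ having the law $\nu_i$ of density $M(1+f)$ on $[t_{i-1},t_i]$. For $v\le r$, the measure $\nu_i^{*v}$ has density at most $2M$. It is carried by the arc $U_{iv}$ of radius $2v/M$ about $vi/M$. For each $v$ these arcs have bounded overlap.

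Put $y_{iv}=(\delta_{x_i}-\nu_i)*\nu_i^{*(v-1)}$. Then
$$1+\tau e(-kx_i)=\big(1+\tau\hat\nu_i(k)\big)\Big(1+\sum_{v\ge1}(-1)^{v-1}\tau^v\hat y_{iv}(k)\Big).$$
Multiplying over $i$ gives (4.2) with $q_v=(-1)^{v-1}v^{-1}\sum_i\nu_i^{*v}$. Each $Z_d$ is a fixed linear combination of the measures
$$\sum_{i_1,\dots,i_l\text{ distinct}}y_{i_1v_1}*\dots*y_{i_lv_l},\qquad v_1+\dots+v_l=d.\tag{4.5}$$

The measure $\sum_i\nu_i^{*v}$ has density at most $CM$. Comparison with $\sum_i\delta_{vi/M}$ shows that it gives every arc $U$ the mass $M|U|+O(1)$. As $g$ has mean zero, $\|q_v*g\|_\infty\le C\min(M\|g\|_1,\|g'\|_1)$. This proves (4.3).

Each $y_{iv}$ has expectation zero and is a difference of two probability measures on $U_{iv}$. Hence $\|y_{iv}*g\|_q\le C(H/M)\|g\|_q$, and
$$E|y_{iv}*g(x)|^2\le C\min\Big(M\int_{U_{iv}}|g(x-u)|^2du,\ \frac1M\int_{U_{iv}}|g'(x-u)|^2du\Big).$$
The sum of these variances over $i$ is at most $CH\|g\|_2^2$.

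Let $y=\sum_{i\in J}y_{iv}$ for some set $J$. Symmetrization and Khintchine's inequality in the Hilbert space $L^2$ give
$$E\|y*g\|_2^p\le CH^{p/2}\|g\|_2^p.$$
Rosenthal's (1970) inequality states that $E|\sum\xi_i|^p\le C(\sum E|\xi_i|^2)^{p/2}+C\sum E|\xi_i|^p$ for independent centred $\xi_i$. Applied at each $x$, it gives
$$E\|y*g\|_p^p\le CH^{p/2}\|g\|_2^p+CH\|g\|_p^p.$$
Now let $y^{(1)},\dots,y^{(l)}$ be such sums over disjoint sets. They are independent, so the last two bounds can be applied successively:
$$E\|y^{(1)}*\dots*y^{(l)}*g\|_p^p\le CH^{lp/2}\|g\|_2^p+CH^l\|g\|_p^p.$$
The measure (4.5) is $l^l$ times the average of such convolutions over all assignments of the indices to $l$ sets, and $l\le d$. If $K\le M$, Nikolskii's inequality absorbs the second term in the first. This proves (4.4). □

Let $L$ be the least power of two exceeding $N^r$. With each $K$ associate
$$\theta=K/N,\qquad w=\min(\theta,1/\theta),\qquad\sigma=(\theta^{1/2}w^{1/6})^{1/r},\qquad\Gamma=\max(1,\theta)^{1/2}.$$
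For a finite list of points $a_m$, of any length, define $u_l(k)$ by
$$\sum_lt^lu_l(k)=\prod_m\big(1+tN^{-1/2}e(-ka_m)\big).$$
We shall maintain three conditions:

(a) $|u_1|_{2r,K}\le A_0\sigma$ for all $K$.

(b) $\|T_Ku_l\|_p\le N^{1/8}\Gamma$ for $1\le l<r$ and $K<L$.

(c$_\rho$) $u_r(k)=N^{-1/2}k\hat B(k)+\zeta(k)$ for $1\le k<L$, where $B$ is a trigonometric polynomial with positive frequencies and $|\zeta|_{2,K}\le(\eta\rho w)^{4r}$ for $K<L$.

**Lemma 4.4.** *There are $\eta\in(0,1)$ and $C_0$, depending only on $r$, with the following property. Let $M=\rho N$ be an integer with $N^{-1/8}\le\rho\le1$, and let a list satisfy (a), (b) and (c$_\rho$). Then $M$ points can be added so that the new list, marked by primes, satisfies (c$_{\rho/5}$) and*
$$|u_1'-u_1|_{2r,K}\le C_0\rho^{1/(24r)}\sigma\quad\text{for all }K,$$
$$\|T_K(u_l'-u_l)\|_p\le CN^{1/12}\Gamma\quad(1\le l<r,\ K<L),\qquad\|B'-B\|_\infty\le C\rho^{1/(24r)}.$$
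*Here $C$ depends on $r$ and $A_0$.*

**Proof.** Put $\delta=(H/N)^{1/2}=\min(\rho,\theta)^{1/2}$ and $\varepsilon=(\rho w)^{1/(24r)}$. If $\theta\le1$, then $\sigma\ge\theta^{1/3}$ and $\delta\le(\rho\theta)^{1/12}\theta^{1/3}$. If $\theta\ge1$, then $\delta=\rho^{1/2}w^{1/(3r)}\sigma$. Also $\rho w\ge N^{-r}$ for $K<L$. Thus
$$\rho w\le\delta\le\varepsilon^4\sigma,\qquad\sum_K\varepsilon\le C\rho^{1/(24r)},\qquad\varepsilon\ge N^{-1/24}\ \ (K<L).\tag{4.6}$$

*Step 1: the density.* Let $\omega:\{\pm1\}^r\to\mathbb C$ take each $r$-th root of unity once and vanish elsewhere. The mean of $\omega^v$ is zero for $1\le v<r$, and is $\varkappa=r2^{-r}$ for $v=r$. Choose $\alpha(k)$ with $\varkappa\alpha(k)^r/r!=-\zeta(k)$ for $k<L$, and put $\alpha(k)=0$ for $k\ge L$. Then
$$|\alpha|_{4,K}\le|\alpha|_{2r,K}\le C(\eta\rho w)^4\le C\delta,$$
with constants depending only on $r$.

Put $\xi(k)=N^{-1/2}+|\alpha(k)|+\max_{v\le r}|u_1(vk)|$. By (a) and $\sigma\ge N^{-1/3}$, we have $|\xi|_{2r,K}\le C\sigma$. Newton's identities give $|u_l|\le C\xi^l$ for $l\le r$. By Hölder's inequality,
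$$|u_{l-v}\alpha^v|_{2,K}\le C\delta^v\sigma^{l-v},\qquad0\le v\le l\le r.\tag{4.7}$$

We shall choose values $\omega_k$ of $\omega$, and put $s(k)=\alpha(k)\omega_k$ and $\tilde u_l=\sum_{v=0}^lu_{l-v}s^v/v!$. For $k<L$ and $1\le l\le r$, the choice of $\alpha$ gives
$$\tilde u_l-u_l+I\{l=r\}\zeta=\sum_{v=1}^l\frac{u_{l-v}\alpha^v}{v!}\big(\omega_k^v-E\omega^v\big).$$
Expand in martingale differences:
$$\omega^v-E\omega^v=\sum_{i=1}^r\epsilon_i\,\omega_{vi}(\epsilon_1,\dots,\epsilon_{i-1}),\qquad|\omega_{vi}|\le1.$$
In each band, choose the signs for $i=1,\dots,r$ in turn by Lemma 4.2. At stage $i$, the scalar coefficients are $\alpha\omega_{1i}$, and the $l$-th coordinate of $d_k$ is $(\delta\sigma^{l-1})^{-1}\sum_{v=1}^lu_{l-v}\alpha^v\omega_{vi}/v!$. By (4.7), the result satisfies
$$\Big\|\sum_{K\le k<2K}s(k)e(k\,\cdot)\Big\|_\infty\le C\sqrt K(\eta\rho w)^4,\qquad\big\|T_K(\tilde u_l-u_l+I\{l=r\}\zeta)\big\|_p\le C\delta\sigma^{l-1}.\tag{4.8}$$

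Set $f(x)=2\sqrt NM^{-1}\operatorname{Re}\sum_ks(k)e(kx)$. The first bound in (4.8), whose constant depends only on $r$, gives
$$\|f\|_\infty\le\frac C\rho\sum_K\theta^{1/2}(\eta\rho w)^4\le C\eta^4,\qquad\Big|\int_0^xf\Big|\le\frac CM\sum_K\theta^{-1/2}(\eta\rho w)^4\le\frac{C\eta^4}M.$$
Fix $\eta$ so small that Lemma 4.3 applies.

*Step 2: the points.* Add the random points of Lemma 4.3, and use (4.2) with $\tau=tN^{-1/2}$. Since $\tau M\hat f=ts$, the factor $e^{\tau M\hat f}$ changes $u_l$ into $\tilde u_l$. Let $\bar u_l$ be the coefficients after multiplication by the whole exponential. By (4.7), $\|T_K\tilde u_l\|_2\le C\sigma^l$. As $N^{-v/2}H\le\delta^v$ for $v\ge2$, (4.3) gives
$$\|T_K(\bar u_l-\tilde u_l)\|_\infty\le C\delta\sigma^{l-1}.\tag{4.9}$$
For $K<L$ it follows that $\|T_K\bar u_l\|_2\le C\sigma^l$. By (b), (4.8) and $\sigma^l\le\Gamma$, we also have $\|T_K\bar u_l\|_p\le CN^{1/8}\Gamma$ for $1\le l<r$. Finally, $\|T_K\bar u_0\|_p\le\sqrt K\le\sqrt N\,\Gamma$.

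Since $u_l'-\bar u_l=\sum_{d=1}^lN^{-d/2}\hat Z_d\bar u_{l-d}$, (4.4) yields
$$E\|T_K(u_l'-\bar u_l)\|_p\le C\delta\sigma^{l-1}+C\,I\{K>M\}\,\Gamma\times\begin{cases}N^{1/p},&l=1,\\N^{-1/4},&2\le l\le r.\end{cases}\tag{4.10}$$

Put $Q_K=\theta^{-1/2}T_K(u_r'-u_r+\zeta)$. By (4.6), $\theta^{-1/2}\delta\sigma^{r-1}\le\varepsilon^4$. For $M<K<L$ we also have $\theta^{-1/2}\Gamma N^{-1/4}\le\rho^{-1/2}N^{-1/4}\le N^{-3/16}\le\varepsilon^4$. So (4.8)–(4.10) give, for $K<L$,
$$E\|Q_K\|_p\le C\varepsilon^4,\qquad E\|T_K(u_l'-u_l)\|_p\le CN^{1/p}\Gamma\quad(1\le l<r).$$
Moreover $u_1'-u_1=s+N^{-1/2}\hat Z_1$. Taking $g=e(k\,\cdot)$ in (4.4), we get $E|u_1'-u_1|_{2r,K}\le C\delta\le C\varepsilon^4\sigma$ for all $K$, with a constant depending only on $r$.

By Markov's inequality and (4.6), there is an outcome in which none of these norms exceeds the bound for its mean by more than a factor $C(r)/\varepsilon$. Fix it. The assertions about $u_1'-u_1$ and $T_K(u_l'-u_l)$ follow, and $\|Q_K\|_p\le C\varepsilon^3$.

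*Step 3: truncation.* For $\Lambda\ge1$ write $Q_K=Q_K^\flat+Q_K^\sharp$, where $Q_K^\sharp=Q_KI\{|Q_K|>\Lambda\varepsilon\}$. Then
$$\|Q_K^\sharp\|_2\le(\Lambda\varepsilon)^{1-p/2}\|Q_K\|_p^{p/2}\le C\Lambda^{-1}\varepsilon^p=C\Lambda^{-1}(\rho w)^{4r+1}.$$
Fix a smooth function $\chi$ supported in $(1/2,4)$ and equal to 1 on $[1,2]$. Define $V_K$ by $\hat V_K(k)=\chi(k/K)$. Then $V_K*Q_K=Q_K$, and $\|V_K\|_1\le C$ by Poisson summation. Put
$$B'=B+\sum_{K<L}V_K*Q_K^\flat,\qquad\zeta'(k)=\frac k{\sqrt N}\sum_{K<L}\hat V_K(k)\widehat{Q_K^\sharp}(k).$$
Then $u_r'(k)=N^{-1/2}k\hat B'(k)+\zeta'(k)$ for $1\le k<L$, and $\|B'-B\|_\infty\le C\Lambda\rho^{1/(24r)}$. Only a band and its two neighbours contribute to $\zeta'$ on that band. Hence
$$|\zeta'|_{2,K}\le C\Lambda^{-1}\theta^{1/2}(\rho w)^{4r+1}\le C\Lambda^{-1}(\rho w)^{4r}.$$
A large constant $\Lambda$ gives (c$_{\rho/5}$). □

**Lemma 4.5.** *Assume (3.2), (3.3) and $N/2\le n\le N$. Let $\tilde\varphi$ be the characteristic function of $(S_{nN}-ES_{nN})/b$. Then $b^2\asymp N$, $|\gamma_v|\le C^vv!N^{1-v/2}$, and*
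$$\int_{\mathbb R}\big|\tilde\varphi(t)I\{|t|\le\pi b\}-W_j(t)\big|\frac{dt}{|t|}\le CN^{-j/2}.$$
*The constants depend only on $A$ and $j$.*

**Proof.** There is $t_0=t_0(A)\in(0,\pi)$ such that $|\varphi_m(t)-1|\le1/2$ for complex $|t|\le t_0$. Up to a positive factor, $\varphi(t)$ is the $(N-n)$-th derivative of $\prod_m(x+\varphi_m(t))$ at $x=0$. By the Gauss–Lucas theorem it does not vanish. Thus $\log\varphi$ is analytic in this disc, with real part at most $N$.

By the Borel–Carathéodory inequality, the $v$-th cumulant of $S_{nN}$ is at most $C^vv!N$ in modulus. By (3.2), $\operatorname{Var}Y_m\ge2/A$, so $b^2\ge2n/A$. This proves the first two assertions.

The function (2.1) of $z$ is therefore bounded in the disc of radius $c\sqrt N/(|t|+|t|^3)$. For $|t|\le c'N^{1/6}$ this radius exceeds 2, and Cauchy's estimate gives
$$|\tilde\varphi(t)-W_j(t)|\le CN^{-j/2}(|t|+|t|^3)^je^{-t^2/2}.$$
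Larger $|t|$ contribute $O(e^{-cN^{1/3}})$, because $|\tilde\varphi(t)|\le e^{-ct^2}$ for $|t|\le\pi b$ by (3.2). □

**Proof of Theorem 3.3.** The lower bound is Lemma 4.1. For $r=1$, (3.4) holds with $a_m=m/N$.

Let $r\ge2$ and $i_0=\lceil\frac1{16}\log_2N\rceil$. Take blocks of sizes $M_i=\lfloor2^{-i}N\rfloor$ for $2\le i\le i_0$, and $M_1=N-\sum_{i\ge2}M_i$. Then $M_{i+1}\ge M_i/5$ and $M_i\ge N^{7/8}$. Start from the empty list, with $B=\zeta=0$, and apply Lemma 4.4 to each block in turn. Condition (a) persists with $A_0=C_0\sum_{i\ge0}2^{-i/(24r)}$. Condition (b) persists because $Ci_0N^{1/12}\le N^{1/8}$.

We end with $N$ points for which $\|B\|_\infty\le C$ and $|\zeta|_{2,K}\le(N^{-1/16}w)^{4r}\le N^{-1/2}w$. Hence $\sqrt N\sum_{k<L}|\zeta(k)|/k\le C$, and (2.4) gives
$$\|D_r*\mathcal F_L\|_\infty\le CN^{(r-1)/2}.$$

For $1\le l<r$, the part of $2\pi iD_l$ in band $K$ is $N^{l/2}K^{-1/2}T_Ku_l$. If $K\le\sqrt N$, then (4.7) with $v=0$ gives $K^{-1/2}\|T_Ku_l\|_\infty\le|u_l|_{2,K}\le C\sigma^l\le CN^{-1/(3r)}$. If $\sqrt N<K<L$, then (b) and Nikolskii's inequality bound the same quantity by $CN^{-1/4+1/8+r/p}\le CN^{-1/9}$. Summing over the $O(\log N)$ bands, we get
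$$\|D_l*\mathcal F_L\|_\infty\le CN^{l/2-1/(6r)}.$$

It remains to remove the kernel. For $l\le r$ and $y\ge x$ we have $D_l(y)\ge D_l(x)-L(y-x)$. Choose $h=C/L$ so that $\mathcal F_L$ has mass $3/4$ on $[-h,h]$. Then
$$D_l*\mathcal F_L(x+h)\ge\tfrac34D_l(x)-\tfrac14\|D_l\|_\infty-C.$$
The same holds for $-D_l$ with $x-h$ in place of $x+h$. Thus $\|D_l\|_\infty\le2\|D_l*\mathcal F_L\|_\infty+C$. Together with $D_0=\psi$, this proves (3.4) and (3.5). □

**Proof of Theorem 3.1.** Let $\Delta=\sup|F-G|$, which we may assume finite. We first construct a window of width $\sqrt N$ that gives almost the same weight to every $R$.

Let $T=\sum_mY_m$ and $\kappa(u)=Ee^{iu(T-ET)/\sqrt N}$. For $|u|\le A^{-1/2}$ we have $|\kappa(u)|\ge1/2$, and $\kappa'$, $\kappa''$ are bounded. Fix a smooth $\phi$ supported in this interval, with $\int\phi=1$ and $\int u^v\phi(u)\,du=0$ for $1\le v\le r+1$. Put
$$\Omega(y)=\int e^{iuy}\frac{\phi(u)}{\kappa(u)}du,\qquad g(x)=\Omega\Big(\frac{x-ET}{\sqrt N}\Big).$$
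Two integrations by parts give $|\Omega^{(v)}(y)|\le C/(1+y^2)$ for $0\le v\le r+2$. By independence and Taylor's formula, uniformly in $R$,
$$E\big(g(S_{nN})\mid R\big)=\int\phi(u)\prod_{m\in R}\varphi_m(u/\sqrt N)^{-1}du=1+O\big(N^{-(r+2)/2}\big).$$

Let $\nu$ be any smooth probability density on $\mathbb T$, let $y\in\mathbb T$, and put $h(x)=(\psi*\nu)(x-a+y)$. This function is periodic with mean zero, $|h|\le1/2$ and $\|h'\|_1\le2$. Since $h(S_{nN})=(\psi*\nu)(y-a_R)$,
$$\int gh\,dF=\binom Nr^{-1}(D_r*\nu)(y)+O\big(N^{-(r+2)/2}\big).$$
On the other hand,
$$\Big|\int gh\,d(F-G)\Big|\le\Delta\int|(gh)'|\,dx\le C\sqrt N\,\Delta.$$
Integrating by parts $r+2$ times, with the bounded periodic primitives of $h$, and using (3.1), we find
$$\Big|\int gh\,dG\Big|\le C\int\big|(gG')^{(r+2)}\big|\,dx\le CN^{-(r+2)/2}.$$
The constants do not depend on $\nu$ or $y$. Therefore
$$\binom Nr^{-1}\|D_r\|_\infty\le C\sqrt N\,\Delta+CN^{-(r+2)/2}.$$
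By Lemma 4.1 the left side is at least $cN^{-(r+1)/2}$, and the theorem follows. □

**Proof of Theorem 3.2.** By Lemma 4.5, $G(x)=\mathbb W_j((x-ES_{nN})/b)$ satisfies (3.1) with a constant depending only on $A$, $j$ and $r$. So Theorem 3.1 gives the lower bound.

For the upper bound, take the $a_m$ constructed for Theorem 3.3. The set $(a_m+EX_m+\mathbb Z)\cap(-1,1)$ carries a law with mean zero. Draw the $\mu_m$ independently from these laws, so that $Y_m\in a_m+\mathbb Z$ for every outcome. Put $\lambda_m=1-it\mu_m$. We claim that for some outcome
$$\max_{l\le r}\|D_l(\cdot\,;\lambda)\|_\infty\le CN^{(r-1)/2}(1+\sqrt N|t|)^r\qquad\text{for all real }t.\tag{4.11}$$

The terms free of $t$ are covered by (3.4), (3.5) and $D_0=\psi$. For $1\le v\le l$, the coefficient of $(-it)^v$ in $D_l(x;\lambda)$ is
$$\sum_{|J|=v}D^J_{l-v}(x-a_J)\prod_{m\in J}\mu_m.\tag{4.12}$$
Let $r\ge2$ and $q=6r^2$. By the multilinear Khintchine inequality, a multilinear form of degree $v$ in independent centred r.v.s bounded by 1 has $L^q$ norm at most $C(q,v)$ times the $\ell^2$ norm of its coefficients. By (2.5) and (3.5), the $L^q$ norm of (4.12) is thus at most $CN^{(r-1+v)/2-1/(6r)}$.

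As a function of $x$, (4.12) is piecewise linear on $\mathbb T$ with at most $N^r$ non-random break points. Its supremum is therefore a maximum of at most $2N^r$ one-sided limits. Since $N^{r/q}=N^{1/(6r)}$, the expected supremum of its modulus is at most $CN^{(r-1+v)/2}$. For $r=1$, (4.12) is $\sum_m\mu_m\psi(x-m/N)$, and the same bound follows from Abel summation and Kolmogorov's maximal inequality. Markov's inequality now gives (4.11). Fix such shifts.

For $|t|\le t_0$ write $1/\varphi_m(t)=\lambda_m+\beta_m$, where $|\beta_m|\le Ct^2$. Then
$$\sum_R\varphi_R^*(t)\psi(x-a_R)=\Big(\prod_{m=1}^N\varphi_m(t)\Big)\sum_{|J|\le r}D^J_{r-|J|}(x-a_J;\lambda)\prod_{m\in J}\beta_m.$$
By (2.5), (3.2) and (4.11), the modulus of this sum is at most $CN^{(r-1)/2}(1+\sqrt N|t|)^{3r}e^{-Nt^2/A}$. For $t_0\le|t|\le\pi$ we have $|\varphi_R^*(t)|\le e^{-cN}$. Hence, by (2.3), replacing $h_t$ by 1 changes (2.2) by at most
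$$CN^{-r}N^{(r-1)/2}\int_{\mathbb R}(1+\sqrt N|t|)^{3r}e^{-Nt^2/A}dt+Ce^{-cN}\le CN^{-(r+2)/2}.$$
By Lemma 4.5, the resulting expression differs from $\mathbb W_j((x-ES_{nN})/b)$ by at most $CN^{-j/2}$. □

**Proof of Corollary 3.1.** If $r=0$, Chebyshev's inequality shows that $S_{nN}$ has an atom of mass at least $cN^{-1/2}$. So $\Delta^*_{jN}\ge cN^{-1/2}$. The cases $1\le r\le j$ are settled by Theorem 3.2. It remains to show that $\Delta^*_{jN}\le CN^{-j/2}$ uniformly for $j<r\le N/2$.

Take the $\mu_m$ independent and uniform on $[-1/2,1/2]$. For $|t|\ge\pi$, let $d$ be the distance from $t$ to $2\pi\mathbb Z$, and put $y=|Ee^{it\mu_1}|$. Then $y\le d/\pi\le1$. If $R'$ is an independent copy of $R$, then
$$E_\mu|\varphi(t)|^2\le e^{-2nd^2/A}\,Ey^{2|R\setminus R'|},\qquad P\{|R\setminus R'|=i\}=\binom ri\binom ni\Big/\binom Nr.$$
If $d\ge N^{-1/2}\log N$, the first factor is at most $e^{-(\log N)^2/A}$. Otherwise the second factor is at most
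$$y^{2j+2}+\binom Nr^{-1}\sum_{i\le j}(rNy^2)^i\le CN^{-j-1}(\log N)^{2j+2}.$$
Here we used $r^j/\binom Nr\le CN^{-j-1}$. This is clear for $j<r\le2j$, and for larger $r$ it follows from $\binom Nr\ge cN^{2j+1}$.

Hence some choice of shifts gives
$$\int_{\pi\le|t|\le N^j}|\varphi(t)|\frac{dt}{|t|}\le CN^{-(j+1)/2}(\log N)^{j+2}.$$
Lemma 4.5 and Esseen's smoothing inequality complete the proof. □
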